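# On the Scaling of Polar Codes: A Short Proof of the Rate-Dependent Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_n$ be the Bhattacharyya process of a binary memoryless symmetric channel $W$ with $0<I(W)<1$, and let $Q$ be the Gaussian tail function. Hassani and Urbanke showed that for $0<R<I(W)$,

$$\lim_{n\to\infty}\mathbb P\Big(Z_n\le 2^{-2^{\frac n2+\frac{\sqrt n}{2}Q^{-1}(R/I(W))+o(\sqrt n)}}\Big)=R,$$

and that $1-Z_n$ obeys the same law with $1-I(W)$ in place of $I(W)$. We give a short proof of both statements, valid for every choice of the $o(\sqrt n)$ term. A geometric series and Fatou's lemma show that, on almost every path with $Z_n\to0$, the quantity $\log_2(-\log_2 Z_n)$ stays within a bounded distance of the number of plus transforms applied. The theorem then reduces to a statement about coin tosses. No prior estimate of the speed of polarization is used.

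## I. Introduction

Arıkan's polar codes [1] reach the capacity $I(W)$ of a binary memoryless symmetric (BMS) channel $W$ by iterating a transform $W\to(W^-,W^+)$, where

$$W^-(y_1,y_2\,|\,u_1)=\tfrac12\sum_{u_2}W(y_1|u_1\oplus u_2)W(y_2|u_2),$$

$$W^+(y_1,y_2,u_1\,|\,u_2)=\tfrac12W(y_1|u_1\oplus u_2)W(y_2|u_2).$$

After $n$ rounds there are $2^n$ channels, one for each string of $n$ signs. A polar code sends information over those with the smallest Bhattacharyya parameter

$$Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}.$$

Its performance therefore depends on how these $2^n$ parameters are distributed.

To study this distribution, draw the signs at random. Let $B_1,B_2,\dots$ be independent fair bits and put $W_0=W$. Let $W_n=W_{n-1}^+$ if $B_n=1$, and $W_n=W_{n-1}^-$ if $B_n=0$. Write

$$Z_n=Z(W_n),\qquad S_n=B_1+\dots+B_n .$$

Then $\mathbb P(Z_n\le z)$ is the fraction of the $2^n$ channels whose parameter is at most $z$. Logarithms are to base 2.

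Our proof of the main theorem uses two standard facts about channels, whose short proofs are recalled in the Appendix. The first is the one-step estimate ([1], [7, Lemma 3.16]): with $Z=Z(W)$,

$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le 2Z-Z^2. \tag{1}$$

The second is polarization itself, with no rate attached.

**Theorem 1 ([1]).** *For every BMS channel $W$, the process $Z_n$ converges almost surely to a limit $Z_\infty\in\{0,1\}$, and $\mathbb P(Z_\infty=0)=I(W)$.*

Arıkan and Telatar [2] found the first-order speed of this convergence. For $0<I(W)<1$, the probability $\mathbb P(Z_n\le2^{-2^{\beta n}})$ tends to $I(W)$ if $\beta<\frac12$ and to $0$ if $\beta>\frac12$. The next term of the double exponent depends on the rate. It was found by Hassani and Urbanke [3] at both ends of $[0,1]$, and by Tanaka and Mori [4] at the end $0$.

The existing proofs work in stages. They first establish a quantitative rate of polarization, and then restart the process from a very small value.

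- In [3], the rate comes from a numerically evaluated contraction of $\mathbb E\sqrt{Z_n(1-Z_n)}$. The restarted process is expanded along the runs of the bit sequence and controlled by an exponential moment.
- In [4], an exponential rate is bootstrapped twice.
- The shortest route we know is that of Hassani, Mori, Tanaka and Urbanke [5, Lemmas 6 and 7]. It applies the Arıkan–Telatar theorem at a time of order $\log n$, restarts, and proves the converse separately. The Arıkan–Telatar theorem can in turn be obtained from Tal's simplified proof [6], which absorbs the constant of the recursion into the exponent and applies the strong law of large numbers.

Here the preliminary rate and the restart are replaced by a single lemma about sample paths (Lemma 4). The lemma is two-sided, so no separate converse is needed. The Arıkan–Telatar theorem comes out as a consequence.

Several ingredients are borrowed. Normalizing the logarithm of a quadratic recursion and telescoping is a classical device; see Aho and Sloane [8]. The resulting random series is essentially the one that [3] writes in terms of runs. Treating $Z_n$ and $1-Z_n$ through one abstract recursion follows [5], and the almost-sure viewpoint appears in [6]. Discarding an initial block of bits to gain independence is used in [3]–[5], and is the standard argument for mixing in the sense of Rényi [9]. Our contribution is the observation that the *mean* of the series, together with Fatou's lemma, already does all the work. We have not found the resulting Lemma 4 in the literature.

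Section II states the results and Section III proves them.

## II. Main Results

For $0<x<1$, let $E(n,x)$ be any integer satisfying

$$\mathbb P\big(S_n\ge E(n,x)\big)\le x\le\mathbb P\big(S_n\ge E(n,x)-1\big). \tag{2}$$

This is the binomial quantile used in [3]. Its Gaussian counterpart is

$$\tau_n(x)=\frac n2+\frac{\sqrt n}{2}\,Q^{-1}(x),\qquad Q(t)=\frac1{\sqrt{2\pi}}\int_t^\infty e^{-u^2/2}\,du .$$

**Theorem 2.** *Let $W$ be a BMS channel with $0<I(W)<1$, and let $g(n)=o(\sqrt n)$ be any real sequence.*

1. *If $0<R<I(W)$, then*
$$\lim_{n\to\infty}\mathbb P\Big(Z_n\le2^{-2^{E(n,\,R/I(W))+g(n)}}\Big)=R .$$
2. *If $0<R<1-I(W)$, then*
$$\lim_{n\to\infty}\mathbb P\Big(Z_n\ge1-2^{-2^{E(n,\,R/(1-I(W)))+g(n)}}\Big)=R .$$

*Both statements also hold with $\tau_n(\cdot)$ in place of $E(n,\cdot)$.*

*Discussion:* In [3] the exponent is written as $E(n,x)(1+\Theta(f(n)/n))$, where $f(n)\to\infty$ and $f(n)=o(\sqrt n)$. Since $1\le E(n,x)\le n+1$, every such exponent has the form $E(n,x)+g(n)$ with $g(n)=o(\sqrt n)$. Theorem 2 thus contains the main theorem of [3], whatever the signs and sizes of the implied constants. The condition $0<I(W)<1$ is implicit there and cannot be dropped: for a perfect or useless channel $Z_n$ is identically $0$ or $1$, and the nonvacuous part of the statement fails.

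The consequences for polar codes drawn in [3] also follow. At length $2^n$ and rate $R$, the polar code uses the $\lceil2^nR\rceil$ indices with the smallest Bhattacharyya parameters. The Reed–Muller code uses the $\lceil2^nR\rceil$ indices with the most plus signs. Ties are broken arbitrarily.

**Corollary 3.** *Let $W$ be a BMS channel and let $0<R<I(W)<1$.*

1. *The fraction of the polar code's indices that the Reed–Muller code also uses tends to $I(W)$.*
2. *Under either successive cancellation (SC) or MAP decoding, the block error probability $P_e$ of the polar code satisfies*
$$\log(-\log P_e)=\tau_n\big(R/I(W)\big)+o(\sqrt n).$$

## III. Proof of the Main Result

### A. Analyzing a normalized process

Throughout this subsection, $X_n\in(0,1)$ is a function of $B_1,\dots,B_n$, and

$$X_{n-1}^{2^{B_n}}\;\le\;X_n\;\le\;2X_{n-1}^{2^{B_n}}\qquad(n\ge1). \tag{3}$$

We write $L_n=\log(-\log X_n)$ and $G=\{X_n\to0\}$.

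**Lemma 4.** *Almost surely on $G$, the difference $L_n-S_n$ converges to a finite limit.*

*Proof.* Put $M_n=-2^{-S_n}\log X_n>0$, so that $L_n-S_n=\log M_n$. Taking logarithms in (3) gives

$$0\le M_{n-1}-M_n\le2^{-S_n}.$$

Hence $M_n$ decreases to a limit $M_\infty\ge0$, and we must show that $M_\infty>0$ almost surely on $G$. If $M_\infty=0$, telescoping gives, for every $m$,

$$-\log X_m=2^{S_m}(M_m-M_\infty)\le T_m,\qquad T_m:=\sum_{k>m}2^{-(S_k-S_m)} .$$

So $T_m\to\infty$ on $G\cap\{M_\infty=0\}$. But $\mathbb E\,2^{-B_1}=\frac34$, and therefore

$$\mathbb E\,T_m=\sum_{j\ge1}(3/4)^j=3\quad\text{for every }m .$$

By Fatou's lemma, $\liminf_m T_m$ is almost surely finite. Thus $G\cap\{M_\infty=0\}$ has probability zero. ∎

The rest is coin tossing. The largest atom of $S_n$ is at most $1/\sqrt n$, so

$$\mathbb P(S_n\in J)\le\frac{\ell+1}{\sqrt n}\quad\text{for every interval $J$ of length }\ell. \tag{4}$$

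For two sequences of events, write $A_n\approx A_n'$ if the probability of their symmetric difference tends to zero.

**Lemma 5.** *Suppose also that $X_n\to1$ almost surely outside $G$. Then, for every sequence $t_n\ge0$,*

$$\{X_n\le2^{-2^{t_n}}\}\approx G\cap\{S_n\ge t_n\},$$

*and both events have probability $\mathbb P(G)\,\mathbb P(S_n\ge t_n)+o(1)$.*

*Proof.* Let $m=\lfloor n^{1/4}\rfloor$. We claim that

$$\{L_n\ge t_n\}\;\approx\;G\cap\{S_n\ge t_n\}\;\approx\;\{X_m\le\tfrac12\}\cap\{S_n-S_m\ge t_n\}.$$

Almost surely outside $G$, we have $X_m>\frac12$ and $L_n<0$ for all large $n$, so none of the three events occurs.

Almost surely on $G$, we have $X_m\le\frac12$ and, by Lemma 4, $|L_n-S_n|\le m$ for all large $n$. Also $0\le S_m\le m$. The numbers $L_n$, $S_n$ and $S_n-S_m$ then lie on the same side of $t_n$ unless $|S_n-t_n|\le m$. By (4), this exception has probability at most $(2m+1)/\sqrt n\to0$. The claim follows.

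The last event in the claim is the intersection of two independent events. The first has probability $\mathbb P(G)+o(1)$. The second has probability $\mathbb P(S_n\ge t_n)+o(1)$, again by (4). ∎

### B. Proof of Theorem 2

By (1), the process $X_n=Z_n$ satisfies (3).

The process $X_n=1-Z_n$ satisfies (3) with the fair bits $1-B_n$ in place of $B_n$. To see this, write $Z=Z_{n-1}$. After a plus step,

$$1-Z_n=(1-Z)(1+Z)\in[\,1-Z,\;2(1-Z)\,].$$

After a minus step, (1) gives $Z_n\ge Z$ and

$$(1-Z)^2\le1-Z_n=\frac{1-Z_n^2}{1+Z_n}\le\frac{(1-Z^2)^2}{1+Z}\le2(1-Z)^2 .$$

We have $0<Z_0<1$, since otherwise $Z_n$ would be constant and Theorem 1 would give $I(W)\in\{0,1\}$. The lower bounds in (3) then keep both processes inside $(0,1)$.

By Theorem 1, Lemma 5 applies to both processes, with $\mathbb P(G)=I(W)$ and $\mathbb P(G)=1-I(W)$ respectively. Since $n-S_n$ has the same law as $S_n$, we obtain, for every sequence $t_n\ge0$,

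$$\begin{aligned}\mathbb P\big(Z_n\le2^{-2^{t_n}}\big)&=I(W)\,\mathbb P(S_n\ge t_n)+o(1),\\ \mathbb P\big(Z_n\ge1-2^{-2^{t_n}}\big)&=(1-I(W))\,\mathbb P(S_n\ge t_n)+o(1).\end{aligned}\tag{5}$$

Now fix $x\in(0,1)$. For $t_n=E(n,x)+g(n)$, relations (2) and (4) give

$$|\mathbb P(S_n\ge t_n)-x|\le\frac{|g(n)|+2}{\sqrt n}\to0 .$$

For $t_n=\tau_n(x)+g(n)$, the central limit theorem gives $\mathbb P(S_n\ge t_n)\to x$. In either case $t_n>0$ for large $n$, because $x<1$. Take $x=R/I(W)$ in the first line of (5) and $x=R/(1-I(W))$ in the second. ∎

*Remark.* The choice $t_n=\beta n$ in (5) recovers the Arıkan–Telatar theorem.

### C. Proof of Corollary 3

Regard sets of indices as events determined by $B_1,\dots,B_n$, and let $\mathcal I_n$ be the index set of the polar code. Put $x=R/I(W)$ and $G=\{Z_\infty=0\}$.

One of the events $\mathcal I_n$ and $\{Z_n\le2^{-2^{\tau_n(x)}}\}$ contains the other, and both have probability tending to $R$. Hence $\mathcal I_n\approx G\cap\{S_n\ge\tau_n(x)\}$ by Lemma 5. Applying that lemma once more gives

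$$\mathbb P\big(\mathcal I_n\cap\{S_n\ge\tau_n(y)\}\big)\to I(W)\min(x,y)\qquad(0<y<1). \tag{6}$$

By the same nesting argument, the Reed–Muller index set is $\approx\{S_n\ge\tau_n(R)\}$. Part 1 follows from (6) with $y=R<x$, after division by $R$.

For part 2 we use three standard facts:

- The SC block error probability is at most the sum of the Bhattacharyya parameters of the chosen channels [1].
- The generator row of an index with $s$ plus signs has Hamming weight $2^s$ [1].
- A linear code of minimum distance $d$, used over $W$, has MAP block error probability at least $\frac14Z(W)^{2d}$ [5, Lemma 8].

Fix $0<y<x<y'<1$ and let $n$ be large. The limit in (6) is less than $R$, so some chosen index has fewer than $\tau_n(y)$ plus signs. Therefore $d\le2^{\tau_n(y)}$. By (5), the probability $\mathbb P(Z_n\le2^{-2^{\tau_n(y')}})$ tends to $I(W)y'>R$, so every chosen channel has parameter at most $2^{-2^{\tau_n(y')}}$. Hence

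$$\tfrac14Z(W)^{2^{\tau_n(y)+1}}\le P_e^{\rm MAP}\le P_e^{\rm SC}\le2^{\,n-2^{\tau_n(y')}} .$$

Apply $\log(-\log(\cdot))$, then let $y$ and $y'$ tend to $x$. ∎

## IV. Appendix

The following arguments are standard. They are included to show that the two inputs to Theorem 2 conceal no estimate of the speed of polarization.

### A. Proof of (1)

The identity $Z(W^+)=Z^2$ follows by factoring the sum that defines $Z(W^+)$.

For $W^-$, feed $W$ a uniform input. Let $\delta$ be the difference between the posterior probabilities of $0$ and $1$ given the output, and let $\zeta=\sqrt{1-\delta^2}$. Then $Z=\mathbb E\,\zeta$. The input of $W^-$ is the modulo-2 sum of two independent such inputs, so its posterior difference is $\delta_1\delta_2$. With $\zeta_1,\zeta_2$ independent copies of $\zeta$, this gives

$$Z(W^-)=\mathbb E\,\varphi(\zeta_1,\zeta_2),\qquad\varphi(a,b)=\sqrt{b^2+(1-b^2)a^2}.$$

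The function $\varphi$ is symmetric, and convex in each variable on $[0,1]$. Jensen's inequality, applied twice, gives $Z(W^-)\ge\varphi(Z,Z)=Z\sqrt{2-Z^2}$. Convexity also gives

$$\varphi(a,b)\le(1-a)\varphi(0,b)+a\varphi(1,b)=a+b-ab,$$

and taking expectations yields $Z(W^-)\le2Z-Z^2$. ∎

### B. Proof of Theorem 1

By (1), $Z_n$ is a bounded supermartingale, so it converges almost surely. Almost surely $B_n=1$ infinitely often, which forces $Z_\infty=Z_\infty^2$.

The chain rule gives $I(W^-)+I(W^+)=2I(W)$, so $\mathbb E\,I(W_n)=I(W)$. The inequalities $1-Z(V)\le I(V)\le\sqrt{1-Z(V)^2}$, valid for every BMS channel $V$ [1], show that $I(W_n)\to1-Z_\infty$. Bounded convergence now gives $\mathbb P(Z_\infty=0)=I(W)$. ∎
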